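# The Price of Choosing the Grid: Range Counting on Continuous Domains under Metric-based Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang, Ding, He and Zhou showed that under local differential privacy for the metric $\epsilon\|x-x'\|_1$, range queries on a grid can be answered with error independent of the grid size. Real-valued data in $[0,\Sigma]^D$ must first be rounded to a grid. The best cell width depends on the private data, and they left its choice open. We compare the worst-query squared error of a protocol for $n$ data owners with the benchmark $\inf_h\{B(h)^2+n/(\epsilon h)^2\}$. Here $B(h)$ is the largest number of data points in an axis-parallel slab of half-width $h\le\min(\Sigma,1/\epsilon)$. Up to constants, this is the guarantee of their mechanism with the best such width when $D=1$, and it is at most that guarantee when $D\ge2$.

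For fixed $D$ and $\epsilon\Sigma\le n^{1/4}$, we prove that the best competitive ratio with $r$ rounds of interaction is $\Theta((\log^{(r)}N)^{D-1/2})$. Here $N=n\min(1,\epsilon\Sigma)^2$, and $\log^{(r)}$ is the $r$-fold logarithm, truncated below at 2. Hence a constant ratio takes $\log^*N-O(1)$ rounds. The lower bound holds for every $\Sigma$, for biased estimators, and for owners who speak in every round. When $D=1$ and the benchmark may choose its width separately for each query, the best ratio is $\Theta(\log^{(r)}N)$ for every $\Sigma$.

## 1 Introduction

Under local differential privacy (LDP), data owners randomize their values before a collector sees them. Metric-based LDP [1, 2, 3] protects nearby values strongly and distant values weakly, which suits ages, incomes and locations. Xiang et al. [4] showed that this relaxation helps range counting. On $[m]^D$, with $D$ fixed and privacy parameter $\epsilon\le1$ per grid step, their mechanism has expected squared error $O(n/\epsilon^{2D})$ for every $m$.

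For real-valued data the grid is a design choice. A coarse grid misplaces points near the boundary of a query. A fine grid has a small privacy parameter per step, and so more noise. Xiang et al. point out that the right balance depends on the private data, and they pose its selection as an open question [4, Section 4.2].

We give matching lower and upper bounds for this question. A single round must spread its accuracy over logarithmically many widths. Each further round replaces the number of candidate widths by its logarithm, and no protocol improves faster.

### 1.1 Preliminaries

Owner $i\in[n]$ holds $x_i\in[0,\Sigma]^D$, with coordinates $x_i[d]$. The dataset $X=\{x_i\}_{i\in[n]}$ is arbitrary and fixed.

**Definition 1 ($r$-round $E$-LDP protocol).** In each of $r$ rounds, all owners send messages simultaneously. A message may depend on its sender's value and private coins, on public coins, and on all messages of earlier rounds. The protocol is $E$-LDP if replacing one value $x$ by $x'$ changes the probability of every transcript by a factor of at most $e^{E(x,x')}$.

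Throughout, $E(x,x')=\epsilon\|x-x'\|_1$. Messages and public coins are finite strings, and both belong to the transcript. Privacy parameters add under composition.

### 1.2 Problem Statement and Our Main Results

After the protocol ends, the collector receives an axis-parallel box $R\subseteq[0,\Sigma]^D$. It outputs an estimate $\hat c(R)$ of $c(R)=|\{i:x_i\in R\}|$. Write $\mathrm{Err}(X,R)=\mathrm E[(\hat c(R)-c(R))^2]$.

Let $B_d(t,h)=|\{i:|x_i[d]-t|<h\}|$ and $B(h)=\max_{d,t}B_d(t,h)$. Let $B(R,h)$ be the same maximum over the $2D$ endpoints of $R$ only. We consider widths up to $H=\min(\Sigma,1/\epsilon)$, for which a grid step has privacy parameter at most 1. The benchmarks are

$$\mathrm{OPT}(X)=\inf_{0<h\le H}\Big\{B(h)^2+\frac n{\epsilon^2h^2}\Big\},\qquad \mathrm{OPT}(X,R)=\inf_{0<h\le H}\Big\{B(R,h)^2+\frac n{\epsilon^2h^2}\Big\}.$$

With randomized rounding to width $h$, the mechanism of [4] has error $O(B(R,h)^2+n/(\epsilon h)^{2D})$. So for $D=1$ the benchmarks are its guarantee when an oracle chooses the width, per dataset or per query.

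For $D\ge2$ the benchmarks ask for more, and our lower bound is relative to these stronger targets. For example, let $\epsilon=\Sigma=1$ and $B(h)=\Theta(1+nh)$. The best width in the bound of [4] gives $n^{2-1/(D+1)}$, whereas $\mathrm{OPT}(X)=\Theta(n^{3/2})$.

Put
$$N=n\epsilon^2H^2,\qquad\lambda_0=N,\qquad\lambda_k=\max(2,\log_2\lambda_{k-1}).$$
The positive constants $c,C,\lambda^*$, and those hidden in asymptotic notation, depend only on $D$. In particular, they do not depend on $r$.

**Lower bound (Section 3).**

**Theorem 1.** Suppose $\lambda_r\ge\lambda^*$. For every $r$-round $E$-LDP protocol and every estimator, there are $X$ and $R$ with
$$\mathrm{Err}(X,R)\ge c\,\lambda_r^{D-1/2}\,\mathrm{OPT}(X)\qquad\text{and}\qquad\mathrm{Err}(X,R)\ge c\,\lambda_r^{2D-1}\,\mathrm{OPT}(X,R).$$

**Matching protocols (Section 4).**

**Theorem 2.** Let $D=1$. For all $n,\epsilon,\Sigma$ and $r\ge1$, there is an $r$-round $E$-LDP protocol such that, for all $X$ and $R$,
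$$\mathrm{Err}(X,R)\le C\inf_{0<h\le H}\Big\{B(R,h)^2+\lambda_r\frac n{\epsilon^2h^2}\Big\}\le C\lambda_r\,\mathrm{OPT}(X,R).$$

**Theorem 3.** Let $D\ge1$ and $\epsilon\Sigma\le n^{1/4}$. For every $r\ge1$, there is an $r$-round $E$-LDP protocol with $\mathrm{Err}(X,R)\le C\lambda_r^{D-1/2}\,\mathrm{OPT}(X)$ for all $X$ and $R$.

The *competitive ratio* of a protocol is the least $\rho\ge1$ such that its error never exceeds $\rho$ times the benchmark. Table 1 lists the optimal ratios. By Theorem 1, a bounded ratio requires $\lambda_r=O(1)$, that is, $r\ge\log^*N-O(1)$.

| Benchmark | 1 round | $r$ rounds | $\log^*N$ rounds |
|---|---|---|---|
| $\mathrm{OPT}(X)$; fixed $D$, $\epsilon\Sigma\le n^{1/4}$ | $\Theta(\log^{D-1/2}N)$ | $\Theta(\lambda_r^{D-1/2})$ | $\Theta(1)$ |
| $\mathrm{OPT}(X,R)$; $D=1$, any $\Sigma$ | $\Theta(\log N)$ | $\Theta(\lambda_r)$ | $\Theta(1)$ |

*Table 1: Optimal competitive ratios ($N\ge4$).*

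**Notations.** We rescale lengths so that $H=1$. Then $\epsilon\le1\le\Sigma$, with equality in at least one place. Write $s=\sqrt n/\epsilon=n/\sqrt N$, so the noise term of the benchmarks is $s^2/h^2$. For a random variable, $\|Z\|_2=(\mathrm E Z^2)^{1/2}$.

## 2 Related Work: Grids, Adaptation and Interaction

**Range queries and grid selection.** The closest work is [4], and our encoder extends its threshold encoding. Grid granularity has been studied under central privacy [5] and under ordinary LDP [6]. We borrow the binary decomposition of prefixes used in [7]. Liang and Yi [8] treat softened threshold queries under metric privacy, with the query fixed in advance. Under ordinary LDP, thresholds cost a squared logarithm [9], even with interaction [10]. We know of no earlier lower bound for choosing the width under metric-based LDP.

**Cost of adaptation.** Cai, Chakraborty and Vuursteen [11] prove a logarithmic penalty for private density estimation with unknown smoothness. The idea that many resolutions share one information budget appears there and in [10]. Those results concern ordinary differential privacy and smooth densities, and they give no hierarchy of rounds. Our selection rule in Section 4.2 is in the spirit of Lepski's method [12].

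**Techniques.** Lemma 1 builds on the information bounds of Duchi, Jordan and Wainwright [13], and on the standard product form of interactive transcripts. That a Lipschitz map is nearly affine at most scales goes back to Dorronsoro [14]. The kernel $1/x$ is the classical witness for the hardness of triangular matrices [15]. Iterated-logarithm trade-offs proved by round elimination are known in communication complexity [16]. Our grids are one-dimensional balanced quadtrees [17]. We prove the versions of these tools that we need.

## 3 Lower Bound for Interactive Protocols

We place all data in $[0,1]^D$. For a distribution $P$, let $M_P^k$ be the law of the first $k$ rounds when the values are drawn independently from $P$. For a signed measure $\nu$ of total mass zero, let $\|\nu\|_W$ be the supremum of $\int f\,d\nu$ over 1-Lipschitz $f$. Write $\hat\nu(\omega)=\int e^{i\omega\cdot x}d\nu(x)$. All proofs are in Appendix A.

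### 3.1 What One Round Can See

If the earlier rounds cannot tell $P$ from a reference distribution, then one Lipschitz map controls the information available after the next round.

**Lemma 1.** Fix a protocol, a round $k$ and a distribution $P_0$. There is a $C\sqrt N$-Lipschitz map $\Gamma$ from $[0,1]^D$ to a Hilbert space such that, for all $P,P'$ and $\nu=P'-P$,
$$\mathrm{TV}(M_P^k,M_{P'}^k)^2\le C\Big\|\int\Gamma\,d\nu\Big\|^2+CN\|\nu\|_W^2\,\mathrm{TV}(M_P^{k-1},M_{P_0}^{k-1}).$$

Such a map cannot bend everywhere at every scale.

**Lemma 2.** Let $\Gamma$ be a 1-Lipschitz map from $[0,1]^D$ to a Hilbert space.

(a) Let $\nu_1,\nu_2,\dots$ be finitely many signed measures on $[-\frac18,\frac18]^D$ with $\sum_j|\hat\nu_j(\omega)|^2\le V|\omega|^2$ for all $\omega$. Then some $t\in[\frac38,\frac58]^D$ satisfies $\sum_j\|\int\Gamma(t+x)\,d\nu_j(x)\|^2\le CV$.

(b) Fix $K$ distinct powers of two, each at most $\frac18$. There is a cube in $[\frac14,\frac34]^D$, whose side $h$ is one of them, on which $\Gamma$ is within $ChK^{-1/(D+2)}$ of an affine map.

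### 3.2 Nested Hard Instances

An affine map sees only the mass and mean of a measure. We therefore hide mass in a cube where the first round is nearly affine, and keep its mean fixed. We repeat this inside that cube for the second round, and so on.

Call a measure *$\rho$-spread* if each of its one-dimensional marginals has density at most $\rho$. Let $\gamma=1/(3D+6)$, $A_0=\sqrt N$, and $A_k=\lambda_k^\gamma$ for $k\ge1$.

**Lemma 3.** Suppose $\lambda_r\ge\lambda^*$. For each $0\le k<r$ there are a cube $Q_k$ of side $\ell_k$, a mass $a_k=A_k/(\ell_k\sqrt N)\le1$, and an $(a_k/\ell_k)$-spread measure $S_k$ of mass $1-a_k$, with the following property. Any two members $P,P'$ of
$$\mathcal P_k=\{S_k+a_k\mu:\ \mu\text{ is a distribution on }Q_k\text{ with mean at the center of }Q_k\}$$
satisfy $\mathrm{TV}(M_P^k,M_{P'}^k)\le1/A_k$.

Inside $Q_{r-1}$, the last round still faces $\Theta(\lambda_r)$ scales. It loses a factor $\lambda_r^{1/2}$ across one face of the query, and a factor $\lambda_r$ in each of the $D-1$ directions along that face. Appendix A.4 derives Theorem 1 from this.

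## 4 Range Queries on Adaptive Grids

### 4.1 Learning the Grid under E-LDP

We build one grid per direction $d$, and omit $d$ when it is clear. A *cell* is a half-open dyadic interval of length at most 1 in $[0,\lfloor\Sigma\rfloor+1)$. For a cell $I=[a,a')$, define its *ramp*, *tent* and *hat*:
$$\psi_I(x)=\min\Big\{1,\frac{(a'-x)_+}{|I|}\Big\},\qquad\tau_I(x)=\Big(\frac{|I|}2-\mathrm{dist}(x,I)\Big)_+,\qquad\varphi_I(x)=\mathrm{dist}(x,\mathbb R\setminus I).$$
Its *load* is $u(I)=\sum_i\tau_I(x_i[d])$, and its *mass* is $b(I)=2u(I)/|I|$. For $t\in I$ and a cell $I'\subseteq I$,
$$|\{i:x_i[d]\in I\}|\le b(I)\le B_d(t,2|I|),\qquad \tau_{I'}/|I'|\le\tau_I/|I|.\tag{1}$$
The ramp agrees with the indicators of $x\le t$ and of $x<t$ outside $I$. So $b(I)$ bounds the truncation error.

**Parameters.** Using fewer rounds if necessary, assume $\lambda_k>2$ for $1\le k<r$. Then $\lambda_k\ge2\lambda_{k+1}$ for $1\le k\le r-2$. Let $K_k=\lceil C_1\lambda_k\rceil$ and $p=2D+8$. The thresholds are
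$$\theta_0=n,\qquad\theta_k=K_k^{p}\,s\quad(1\le k<r),\qquad\theta_r=C_2K_r^{D-1/2}s.$$
We choose $C_2$ large and then $C_1$ large. Since $\lambda_{k-1}\le2^{\lambda_k}$, this gives
$$\sum_{1\le k<r}\frac1{K_k}\le\frac12,\qquad\theta_1\ge\dots\ge\theta_r\ge2s,\qquad8\theta_{k-1}\le2^{K_k}s\quad(1\le k\le r).\tag{2}$$

Round $k<r$ has privacy budget $\epsilon/K_k$, and round $r$ has budget $\epsilon/4$. Another $\epsilon/4$ is reserved for Section 4.3. A round divides its budget equally among $O(1)$ calls of the encoder below, each with fresh coins. By (2), the total is at most $\epsilon$.

**Grid refinement.** The protocol *flags* cells, and flags are permanent. A cell is *split* if it, or one of its two neighbors of the same length, contains a flagged cell. The parent of a split cell is split. The grid $\mathcal G_k$ consists of the maximal cells that are not split after round $k$. Thus $\mathcal G_0$ consists of the unit cells. Let $L_k(t)$ be the cell of $\mathcal G_k$ that contains $t$.

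In round $k$, the *active* cells are those at depths $0,\dots,K_k$ below a cell of $\mathcal G_{k-1}$. The collector estimates their loads. It flags every active cell of depth at most $K_k-2$ whose estimate exceeds $2\theta_k$.

**Lemma 4.** Adjacent cells of $\mathcal G_k$ differ in length by a factor of at most 2. Every cell of $\mathcal G_k$, and every cell that becomes split in round $k$, is active in round $k$.

Write $K=K_k$. The active cells of one depth partition the axis, and we number them from left to right. Group all active cells into $W=3(K+1)$ *classes*, by depth and by number modulo 3. By Lemma 4, a tent reaches only into the two adjacent cells of its depth. So the tents of one class are positive on disjoint intervals.

**$E$-LDP encoding algorithm.** A call specifies:

- a budget $\epsilon'\le1$, a direction $d$, and a set $J$ of other directions;
- the type $f_I=\tau_I$ or $f_I=\varphi_I$, where $f_I=|I|\psi_I$ is also allowed if $J=\emptyset$;
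- for each active $I$ and $d'\in J$, a set $U_{I,d'}$ of at most $4^K$ cells of length $|I|/2$.

An owner with value $x$ does the following.

1. She treats each set $U_{I,d'}=\{c_1<\dots<c_M\}$ independently. She draws a uniform level $l\in\{0,\dots,2K\}$, and a uniform sign for each dyadic block of $2^l$ integers that meets $\{0,\dots,M\}$. Every integer takes the sign of its block. Let $\chi_{I,d'}(z)$ be the linear interpolation of these signs at the point $\sum_j(1-\psi_{c_j}(z))$.
2. She draws a uniform class, and announces it together with the levels and signs.
3. For each $I$ in that class, she sends an independent $y_I\in\{-1,1\}$ with mean $\frac{\epsilon'}4f_I(x[d])\prod_{d'\in J}\chi_{I,d'}(x[d'])$.

**Lemma 5.** The encoder is private with parameter $\epsilon'$. For every active $I$ and all $c_{d'}\in U_{I,d'}$, it yields an unbiased estimate of
$$\sum_i f_I(x_i[d])\prod_{d'\in J}\psi_{c_{d'}}(x_i[d']).$$
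Given the earlier rounds, this estimate is a sum of $n$ independent terms. Each has magnitude at most $CK^{1+|J|}/\epsilon'$ and second moment at most $CK^{1+2|J|}/\epsilon'^2$.

Loads are estimated with $J=\emptyset$ and $f_I=\tau_I$.

**Accuracy analysis.** At each fixed point, the grid is neither too coarse nor too fine.

**Lemma 6.** Let $0\le k<r$, or let $k=r$ and $D\ge2$. For every $t$:

(a) $\mathrm E[u(L_k(t))^2]\le10\,\theta_k^2$.

(b) If $h\le1$ and $hB_d(t,h)\le\theta_k$, then $\mathrm E[|L_k(t)|^{-2}]\le C/h^2$.

### 4.2 One-dimensional Range Queries

For $D=1$, run $r-1$ rounds of refinement. In round $r$, make two calls, which estimate $u(I)$ and $\sum_i|I|\psi_I(x_i)$ for all active cells.

An interval count is a difference of two threshold counts. For a threshold $t$, let $I_0\supset\dots\supset I_{K_r}$ be the active cells containing $t$. Choose the index $\hat\jmath$ that minimizes $(|\hat u(I_j)|+\theta_r)/|I_j|$, and output the estimate of $\sum_i\psi_{I_{\hat\jmath}}(x_i)$. This is the protocol of Theorem 2.

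### 4.3 Extension to Multi-dimensional Range Queries

For $D\ge2$, run $r$ rounds of refinement in every direction. A box count is a signed sum of $2^D$ orthant counts. For the orthant with corner $t$, we estimate the sum over owners of $\prod_d\psi_{L_r(t_d)}(x[d])$.

Let $I_{d,l}$ be the cell of length $\max(2^{-l},|L_r(t_d)|)$ that contains $t_d$. Refining one factor at a time gives
$$\prod_d\psi_{L_r(t_d)}=\prod_d\psi_{I_{d,0}}+\sum_{l\ge0}\sum_d\big(\psi_{I_{d,l+1}}-\psi_{I_{d,l}}\big)\prod_{d'<d}\psi_{I_{d',l+1}}\prod_{d'>d}\psi_{I_{d',l}}.\tag{3}$$
A difference is nonzero only if $I=I_{d,l}$ is a split cell of length $2^{-l}$. It then equals $\pm\varphi_I/|I|$. The other cells in that term have length at least $|I|/2$. A ramp is the average of the ramps of its subcells of any fixed length. So the term is an average of *elementary terms*
$$\pm\frac{\varphi_I(x[d])}{|I|}\prod_{d'\ne d}\psi_{c_{d'}}(x[d']),\qquad|c_{d'}|=|I|/2.$$

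Allowing all cells $c_{d'}$ would cost powers of $\log N$ in every round. We instead learn approximate quantiles inside each slab.

**Nets.** Each $L\in\mathcal G_{k-1}$ in direction $d$ carries a *net* for each $d'\ne d$. This is a set of at most $2^{K_k}$ cells of length $|L|/2$, including the first and last such cells of the axis. Initially it contains all cells of length $1/2$. The size bound then holds because $\epsilon\Sigma\le n^{1/4}$. For an active $I\subseteq L$, obtain $U_{I,d'}$ by subdividing the net of $L$ into cells of length $|I|/2$.

Besides loads, round $k$ estimates all elementary terms with $c_{d'}\in U_{I,d'}$. It also estimates
$$F_{I,d'}(c)=\sum_i\frac{2\tau_I(x_i[d])}{|I|}\,\psi_c(x_i[d'])\qquad(c\in U_{I,d'}).$$

For $k<r$ and $I\in\mathcal G_k$, the new net is a subset of $U_{I,d'}$ chosen from these estimates $\hat F$. Put $\zeta=(\max\hat F-\min\hat F)/2^{K_{k+1}-1}$, and start at the first cell $c$. Keep $c$, and keep the last cell $c'\ge c$ with $\hat F(c')\le\hat F(c)+\zeta$. Restart at the successor of $c'$, if there is one. Each restart increases $\hat F$ by more than $\zeta$, so at most $2^{K_{k+1}}$ cells are kept.

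**Range query estimation.** For an elementary term, use the round in which $I$ became split. Replace each $c_{d'}\notin U_{I,d'}$ by the preceding cell of $U_{I,d'}$, and take that round's estimate.

The first term of (3) is estimated in round 1 with the reserved budget, using signs as in step 3 of the encoder. If $\Sigma=1$, there are only $2^D$ such functions, and each owner sends one sign for each. Otherwise $\epsilon=1$, and we follow [4]: each owner sends one sign for each unit ramp in each direction, and the collector multiplies $D$ rescaled signs. In both cases the estimate is unbiased with variance $O(s^2)$.

Adding the estimates according to (3) gives the protocol of Theorem 3.

## 5 Conclusion

For fixed $D$ and $\epsilon\Sigma\le n^{1/4}$, the optimal $r$-round ratio against $\mathrm{OPT}(X)$ is $\Theta(\lambda_r^{D-1/2})$. In one dimension, this shows that matching the guarantee of [4] with its best grid takes $\log^*N-O(1)$ rounds. We have not optimized constants or communication. We leave open whether Theorem 3 needs its restriction on $\Sigma$, and what the optimal per-query ratio is for $D\ge2$.

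## A Missing Proofs

### A.1 Proof for Lemma 1

Let $T=(T',y_1,\dots,y_n)$ be a transcript of $k$ rounds, where $T'$ holds the public coins and the first $k-1$ rounds. Its probability is the probability of the public coins times $\prod_ip_i(T\mid x_i)$. Here
$$p_i(T\mid x)=p_i(T'\mid x)\,q_i(y_i\mid x,T'),$$
and $q_i$ is the conditional law of owner $i$'s message.

Discard transcripts of probability zero. By privacy, these are the same for all datasets. Put $f_i(x)=p_i(T\mid x)/p_i(T\mid0)$. Privacy implies that $\ln f_i$ is $\epsilon$-Lipschitz. So $e^{-D}\le f_i\le e^D$, and $f_i$ is $e^D\epsilon$-Lipschitz. It depends on $T$ only through $(T',y_i)$.

We have $M_{P'}^k/M_P^k=\prod_i(1+\xi_i)$, where $\xi_i=\int f_i\,d\nu\big/\int f_i\,dP$. The measure $(1+\xi_i)M_P^k$ is the transcript law when owner $i$ alone draws from $P'$. Hence $\mathrm E_P\xi_i=0$. Since $1+\xi_i\ge e^{-2D}$, we have $-\ln(1+\xi_i)\le-\xi_i+C\xi_i^2$. Pinsker's inequality gives
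$$\mathrm{TV}(M_P^k,M_{P'}^k)^2\le C\sum_i\mathrm E_P\Big(\int f_i\,d\nu\Big)^2.$$

Given $T'$, the law of $y_i$ under $P$ is $\int p_i(T\mid x)\,dP\big/\int p_i(T'\mid x)\,dP$. This is at most $e^{2D}q_i(y_i\mid0,T')$. The right side above is therefore at most $C\,\mathrm E_{T'\sim M_P^{k-1}}Z(T')$, where
$$Z(T')=\sum_i\sum_{y_i}q_i(y_i\mid0,T')\Big(\int f_i\,d\nu\Big)^2\le CN\|\nu\|_W^2.$$
Replacing $M_P^{k-1}$ by $M_{P_0}^{k-1}$ changes this expectation by at most $\sup Z$ times their total variation distance.

Finally, let $\Gamma(x)=(f_i(x))_{i,T',y_i}$, in the $L^2$ space with weights $M_{P_0}^{k-1}(T')\,q_i(y_i\mid0,T')$. The weights sum to $n$, so $\Gamma$ is $e^D\sqrt N$-Lipschitz. Also $\mathrm E_{P_0}Z=\|\int\Gamma\,d\nu\|^2$. ∎

### A.2 Proof for Lemma 2

(a) Extend $\Gamma$ to be even and 2-periodic in each coordinate. Let $\hat\Gamma(\omega)$, for $\omega\in\pi\mathbb Z^D$, be its Fourier coefficients. Parseval's identity for difference quotients and Fatou's lemma give $\sum_\omega|\omega|^2\|\hat\Gamma(\omega)\|^2\le D$.

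The average over $t\in[0,2]^D$ of the sum in the statement is
$$\sum_\omega\|\hat\Gamma(\omega)\|^2\sum_j|\hat\nu_j(\omega)|^2\le DV.$$
So its average over $[\frac38,\frac58]^D$ is at most $8^DDV$.

(b) Let $\delta_x$ be the point mass at $x$, and $e_d$ the $d$th unit vector. For $y\in[0,1]^D$, put
$$\nu_{h,y}=\frac1h\Big(\delta_{hy}-\delta_0-\sum_dy_d(\delta_{he_d}-\delta_0)\Big).$$
This measure annihilates affine functions, so $|\hat\nu_{h,y}(\omega)|\le C\min(h|\omega|^2,1/h)$. Summing two geometric series gives
$$\sum_{h\in2^{\mathbb Z}}\min(h|\omega|^2,1/h)^2\le C|\omega|^2.\tag{4}$$

Let $M=\lceil K^{1/(D+2)}\rceil$. Apply (a) to the $K$ given values of $h$ and all $y\in\{0,\frac1M,\dots,1\}^D$, with $V=CM^D$. For some $t$ and $h$, every such $y$ satisfies
$$\Big\|\int\Gamma(t+x)\,d\nu_{h,y}(x)\Big\|\le C\sqrt{M^D/K}\le C/M.$$
The left side is 2-Lipschitz in $y$, so a bound $C/M$ holds for all $y\in[0,1]^D$. This is the claim for the cube $t+[0,h]^D$. ∎

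### A.3 Proof for Lemma 3

Start with $Q_0=[0,1]^D$, $a_0=1$ and $S_0=0$. Before round 1, the transcript does not depend on the data. For $1\le k\le r$ we have $\lambda_k\ge\lambda^*$ and $\gamma\lambda_k\le\log_2A_{k-1}\le\lambda_k$. We take $\lambda^*$ large enough for the inequalities below.

*Balancing.* Let $\mu$ be a measure of mass at most $a_{k-1}/2$, supported on the cube concentric with $Q_{k-1}$ and of half its side. Spread the rest of the mass $a_{k-1}$ uniformly on a cube of side $\ell_{k-1}/2$. Place that cube so that the combined mean is the center of $Q_{k-1}$. This shifts it by at most $\ell_{k-1}/4$ per coordinate, so it stays inside $Q_{k-1}$.

Add this uniform measure to $S_{k-1}$ and call the result $S_k$. Then $S_k+\mu\in\mathcal P_{k-1}$. The measure $S_k$ is $(3a_{k-1}/\ell_{k-1})$-spread, and it depends only on the mass and mean of $\mu$.

*Induction step.* Take $\Gamma$ from Lemma 1 for round $k$ and any $P_0\in\mathcal P_{k-1}$. Rescale $Q_{k-1}$ to the unit cube. Apply Lemma 2(b) to the $\Theta(\lambda_k)$ powers of two in $[A_{k-1}^{-3/4},A_{k-1}^{-1/2}]$. We obtain a cube $Q_k$ with $\ell_k/\ell_{k-1}$ in this interval. On $Q_k$, the map $\Gamma$ is within $C\sqrt N\ell_k\lambda_k^{-3\gamma}$ of an affine map. Moreover,
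$$\frac{a_k}{a_{k-1}}=\frac{A_k\ell_{k-1}}{A_{k-1}\ell_k}\le A_kA_{k-1}^{-1/4}\le\frac12,\qquad\frac{a_k/\ell_k}{a_{k-1}/\ell_{k-1}}\ge A_k\ge3.$$
Balancing therefore gives an $(a_k/\ell_k)$-spread $S_k$ with $\mathcal P_k\subseteq\mathcal P_{k-1}$.

For $P,P'\in\mathcal P_k$, the difference $\nu$ is supported on $Q_k$ and annihilates affine functions. The measure $|\nu|$ has mass at most $2a_k$. So $\|\int\Gamma\,d\nu\|\le CA_k\lambda_k^{-3\gamma}$ and $\sqrt N\|\nu\|_W\le CA_k$. Lemma 1 gives
$$\mathrm{TV}(M_P^k,M_{P'}^k)^2\le C\lambda_k^{2\gamma}\big(\lambda_k^{-6\gamma}+2^{-\gamma\lambda_k}\big)\le\lambda_k^{-2\gamma}=A_k^{-2}.\qquad∎$$

### A.4 Proof for Theorem 1

Write $Q,\ell,a,A$ for the objects of Lemma 3 at level $r-1$. Let $\Lambda=\lambda_r^{D-1/2}$. Take $\Gamma$ from Lemma 1 for round $r$ and some $P_0\in\mathcal P_{r-1}$.

*Two distributions.* Let $\mathsf U[\cdot]$ denote a uniform distribution. For each power of two $h\in[A^{-3/4},A^{-1/2}]$, put
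$$\alpha_h=\mathsf U[-2h,-h]-2\,\mathsf U[h,2h]+\mathsf U[4h,5h].$$
This measure annihilates affine functions, and $|\hat\alpha_h(\omega)|\le C\min(1,h^2\omega^2)$.

Let $\beta$ have density $-1/x$ on $A^{-1/2}\le|x|\le\frac18$. The integrals of $\sin x/x$ over intervals are uniformly bounded, so $|\hat\beta|\le C$. The negative half-line has $\alpha_h$-measure 1 and $\beta$-measure $\kappa=\ln(\sqrt A/8)=\Theta(\lambda_r)$.

By (4), Lemma 2(a) applies with $V=C$ to the $\Theta(\lambda_r)$ measures $h^{-1}\alpha_h\otimes\beta^{\otimes(D-1)}$. Apply it on $Q$ after rescaling, and choose the $h$ with the smallest summand. Let $\nu$ be the image of $\alpha_h\otimes\beta^{\otimes(D-1)}$ under $x\mapsto t+\ell x$, where $t\in Q$ is the point given by the lemma. With $\bar h=h\ell$,
$$\Big\|\int\Gamma\,d\nu\Big\|^2\le\frac{CN\bar h^2}{\lambda_r},\qquad\|\nu\|_W\le C\bar h\kappa^{D-1}.$$
The second bound follows by integrating over the first coordinate first.

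The positive and negative parts $\nu^\pm$ have the same mean and the same mass $2(2\kappa)^{D-1}$. They lie in the half-size cube concentric with $Q$. Set
$$w=\frac{c_0\sqrt{\lambda_r}}{\bar h\sqrt N}$$
for a small constant $c_0$. The mass of $w\nu^\pm$ is at most $C\Lambda A^{-1/4}a\le a/2$. Balancing gives two distributions $P_\pm=S_r+w\nu^\pm$ in $\mathcal P_{r-1}$. By Lemmas 1 and 3,
$$\mathrm{TV}(M_{P_+}^r,M_{P_-}^r)^2\le Cc_0^2+C\Lambda^2/A\le\tfrac1{16},$$
where we fix $c_0$ first and then take $\lambda^*$ large.

Let $R=\prod_d[0,t_d]$. Its expected counts under $P_+$ and $P_-$ differ by
$$G=nw\kappa^{D-1}=\Theta(\Lambda s/\bar h).$$
Every estimate is at distance at least $G/2$ from one of the two. So for one $P\in\{P_+,P_-\}$, we have $|\hat c(R)-nP(R)|\ge G/2$ with probability at least $3/8$.

*A fixed dataset.* Draw $X$ from this $P$. For suitable constants, each of the following properties fails with probability at most $1/24$.

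1. $|c(R)-nP(R)|\le G/4$. This follows from Chebyshev's inequality, because $G\ge c\Lambda\sqrt n$ and $\Lambda$ is large.

2. $B(R,\bar h)\le Cs/\bar h$. The measures $\nu^\pm$ put no mass within $\bar h$ of the hyperplanes that bound $R$. The measure $S_r$ is $(3a/\ell)$-spread, and $3a/\ell\le3/(\bar h^2\sqrt N)$ because $h^2\le1/A$. So the expected number of points in these slabs is at most $12Ds/\bar h$. Apply Markov's inequality.

3. $B(h')\le Cs/h'$ for $h'=\bar h/\sqrt\Lambda$. The marginals of $|\nu|$ have density at most $C\kappa^{D-1}/\bar h$, so $P$ is $C\Lambda/(\bar h^2\sqrt N)$-spread. Partition each axis into intervals of length $h'$. Each interval has expected count at most $Cs/h'$. The variances of all these counts sum to at most $Dn\le D(s/h')^2$. Apply Chebyshev's inequality and a union bound, and note that a slab of half-width $h'$ meets at most three intervals.

With probability at least $1/4$, all three properties hold and $|\hat c(R)-c(R)|\ge G/4$. Hence some fixed $X$ with these properties has $\mathrm{Err}(X,R)\ge G^2/64\ge c\Lambda^2s^2/\bar h^2$. For this $X$,
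$$\mathrm{OPT}(X,R)\le Cs^2/\bar h^2,\qquad\mathrm{OPT}(X)\le C\Lambda s^2/\bar h^2.$$
Both claims follow. ∎

### A.5 Proof for Lemma 4

Suppose $I,I'\in\mathcal G_k$ are adjacent and $|I'|\le|I|/4$. The parent of $I'$ is split, is adjacent to $I$, and has length at most $|I|/2$. That parent and each of its neighbors lie in $I$ or in a neighbor of $I$. So $I$ is split, a contradiction.

Now let $I$ become split in round $k$. It lies in some $L\in\mathcal G_{k-1}$. If $I\ne L$, the newly flagged cell responsible lies in $L$ or in an adjacent cell of $\mathcal G_{k-1}$. Its length is therefore at least $2^{-(K_k-2)}|L|/2$, and it is at most $|I|$. So $I$ has depth at most $K_k-1$. Hence the cells of $\mathcal G_k$ have depth at most $K_k$. ∎

### A.6 Proof for Lemma 5

*Privacy.* The announced randomness is independent of $x$. Fix it, and put $f_I^*(x)=f_I(x[d])\prod_{d'}\chi_{I,d'}(x[d'])$. We claim that, within the chosen class,
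$$\sum_I|f_I^*(x)-f_I^*(x')|\le2\|x-x'\|_1.$$
Change one coordinate at a time. In direction $d$, the $f_I$ are 1-Lipschitz and vary on disjoint intervals, and $|\chi_{I,d'}|\le1$. In a direction $d'\in J$, at most one $f_I(x[d])$ is nonzero. That value is at most $|I|/2$, and $\chi_{I,d'}$ is $(4/|I|)$-Lipschitz. This proves the claim.

Every sign has mean in $[-\frac14,\frac14]$. So the log-likelihood ratio is at most $\frac{\epsilon'}3\sum_I|f_I^*(x)-f_I^*(x')|\le\epsilon'\|x-x'\|_1$.

*Estimation.* For $c_j\in U_{I,d'}$, write $\{0,\dots,j-1\}$ as a disjoint union of dyadic blocks, with at most one per level. Let $a(c_j)$ be $2K+1$ times the sign of the block at the drawn level, or 0 if there is none. For an integer $m$, the expectation of $a(c_j)$ times the sign of $m$ is $\mathbb 1_{m<j}$. Linear interpolation gives $\mathrm E[a(c_j)\chi_{I,d'}(z)]=\psi_{c_j}(z)$.

An owner contributes $\frac{4W}{\epsilon'}\,y_I\prod_{d'}a(c_{d'})$ if her class contains $I$, and 0 otherwise. This is unbiased and has the stated magnitude. It is nonzero with probability at most $1/W$, which gives the second moment. ∎

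### A.7 Proof for Lemma 6

Both claims are immediate for $k=0$. Put $\eta_j=2^{-K_j}$. Given the past, a load estimate in round $j\le k$ errs by more than $\theta_j$ with probability at most $\eta_j^6$. Indeed, Lemma 5 and Hoeffding's inequality bound this probability by $2\exp(-cK_j^{2p-4})$ for $j<r$. For $j=r$ they give $2\exp(-cC_2^2K_r^{2D-3})$, which suffices when $D\ge2$.

(a) Let $Y_j=u(L_j(t))$. By (1), a child has at most half the load of its parent. In particular $Y_j\le Y_{j-1}$.

Suppose $Y_{j-1}>3\theta_j$. Among the active cells that contain $t$ and have depth at most $K_j-2$, take the deepest with load above $3\theta_j$. It is flagged except with probability $\eta_j^6$. If it is flagged, then $Y_j\le\max(3\theta_j,2\eta_jY_{j-1})$. Thus
$$\mathrm EY_j^2\le9\theta_j^2+5\eta_j^2\,\mathrm EY_{j-1}^2.$$
Induction and (2) give $\mathrm EY_j^2\le10\theta_j^2$.

(b) Let $g_j(x)$ be the minimum of 1 and of $|I|+\mathrm{dist}(x,I)$ over all cells $I$ flagged in the first $j$ rounds. This function is 1-Lipschitz. The parent of $L_j(x)$, if there is one, is split. Hence $|L_j(x)|\ge g_j(x)/4$.

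Put $z_j=\min(g_j(t),h/2)$. Condition on the rounds before $j$, and write $z=z_{j-1}$, $\eta=\eta_j$ and $\delta(I)=|I|+\mathrm{dist}(t,I)$. For an active cell $I$ and any $x\in I$,
$$|I|\ge\eta\,g_{j-1}(x)/4\ge\eta\,(z-\delta(I))/4.\tag{5}$$
Since $\delta(I)\ge|I|$, this gives $\delta(I)\ge\eta z/5$. So $z_j\ge\eta z/5$ always.

If $z_j<(1-\eta)z$, then some active cell with $\delta(I)<(1-\eta)z$ was flagged. Such cells lie in $[t-z,t+z]$, and by (5) they have length at least $\eta^2z/4$. There are at most $16/\eta^2$ of them. Their tents vanish outside $(t-h,t+h)$, so their loads are at most $hB_d(t,h)\le\theta_k\le\theta_j$. The probability that any of them is flagged is at most $16\eta^4$. Therefore
$$\mathrm E[z_j^{-2}\mid\text{past}]\le z^{-2}\big((1-\eta)^{-2}+400\eta^2\big)\le(1+3\eta)\,z^{-2}.$$
Since $\sum_j\eta_j\le1$ and $z_0=h/2$, we get $\mathrm Ez_k^{-2}\le4e^3/h^2$. Finally, $|L_k(t)|\ge z_k/4$. ∎

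### A.8 Proof for Theorem 2

We first record a fact. Let $f\ge0$ be bounded, nondecreasing and left-continuous, and let $\sigma>0$. If $h$ is the largest number in $(0,1]$ with $hf(h)\le\sigma$, then
$$\sigma^2/h^2\le\inf_{0<h'\le1}\{f(h')^2+\sigma^2/h'^2\}.\tag{6}$$
For $h'\le h$ the second term suffices. For $h'>h$, we have $f(h')>\sigma/h''$ for all $h''\in(h,h']$, so $f(h')\ge\sigma/h$.

Fix a threshold $t$ and condition on the first $r-1$ rounds. Let $\Phi_j=(u(I_j)+\theta_r)/|I_j|$. The two calls of round $r$ are independent. By (1) and Lemma 5, the expected squared error given $\hat\jmath$ is at most $C\Phi_{\hat\jmath}^2$.

Fix $j$, and put $Z=\sum_{j'\le j}|\hat u(I_{j'})-u(I_{j'})|/|I_{j'}|$. A geometric sum gives $\|Z\|_2\le C\Phi_j$. The selection rule gives
$$\big(|\hat u(I_{\hat\jmath})|+\theta_r\big)/|I_{\hat\jmath}|\le\Phi_j+Z.$$
If $\hat\jmath\le j$, it follows that $\Phi_{\hat\jmath}\le\Phi_j+2Z$. If $\hat\jmath>j$, then (1) gives $u(I_{\hat\jmath})/|I_{\hat\jmath}|\le\Phi_j$, so $\Phi_{\hat\jmath}\le2\Phi_j+Z$. The conditional expected squared error is therefore at most $C\min_j\Phi_j^2$.

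Let $h\le1$ be largest with $hB_1(t,h)\le\theta_r$, and let $L=L_{r-1}(t)$. If some $I_j$ has length at most $h/2$, take the first. It has length at least $\min(h/4,|L|)$ and mass at most $\theta_r/h$. Otherwise take $j=K_r$, whose load is at most $2^{-K_r}u(L)$. In both cases,
$$\min_j\Phi_j\le C\Big(\frac{\theta_r}h+\frac{\theta_r}{|L|}+\frac{2^{-K_r}u(L)}h\Big).$$
By Lemma 6 and (2), the right side has second moment at most $C\theta_r^2/h^2$. (For $r=1$, use $|L|=1$ in place of Lemma 6(b).) Now apply (6) with $\sigma^2=\theta_r^2=O(\lambda_rs^2)$, and add the errors at the two endpoints of $R$. ∎

### A.9 Proof for Theorem 3

Let $h^*\le1$ be largest with $h^*B(h^*)\le s$, and put $v=s/h^*$. By (6), $v^2\le\mathrm{OPT}(X)$. It suffices to bound the root mean squared error by $Cv\sqrt{\theta_r/s}$.

Covering an interval by shorter ones gives
$$B(h)\le2v\max(1,h/h^*).\tag{7}$$
For $1\le k\le r$, set $h_k=h^*\sqrt{\theta_k/(2s)}$. Then $h_kB(h_k)\le\theta_k$.

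We also have $h_k\le C$. This is clear if $N<1$. Otherwise the hypothesis gives $\Sigma\le N^{1/4}$ in our units. Taking $h=\Sigma$ in (7) gives $(h^*)^2\le2s\Sigma/n\le2N^{-1/4}$, while $\theta_k/s$ is at most polylogarithmic in $N$.

For $D=1$, apply Theorem 2 with $h=\min(1,h_r)$. For the rest of the proof, let $D\ge2$ and fix an orthant. Fix a direction $d$, and write $L_k=L_k(t_d)$.

*Cell length and mass.* By (1) and (7), $b(I)\le4v$ if $|I|\le h^*$. Otherwise
$$b(I)^2\le\frac{2u(I)}{|I|}\cdot\frac{4v|I|}{h^*}=\frac{8v^2u(I)}s.$$
Lemma 6, with $h=\min(1,h_k)$, now gives
$$\|b(L_k)\|_2\le Cv\sqrt{\theta_k/s},\qquad s\,\big\||L_k|^{-1}\big\|_2\le Cv\sqrt{s/\theta_k}.\tag{8}$$

The grids depend only on the load calls. So Lemma 5 still applies to the other calls after we condition on the grids of all rounds.

*Truncation.* Replacing the orthant by the product of ramps changes its count by at most the sum over directions of $b(L_r)$. By (8), this has norm at most $Cv\sqrt{\theta_r/s}$.

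*Noise.* The cells that contain $t_d$ and become split in round $k$ have distinct dyadic lengths above $|L_k|$. There are at most $K_k$ of them. Apply Lemma 5, the triangle inequality and (8). For $k<r$, their terms have total noise of norm at most
$$CK_k^{D+1/2}\,s\,\big\||L_k|^{-1}\big\|_2\le Cv/K_k.$$
For $k=r$, the bound is $C\theta_r\||L_r|^{-1}\|_2\le Cv\sqrt{\theta_r/s}$. The first term of (3) contributes at most $Cs\le Cv$. By (2), the sum is at most $Cv\sqrt{\theta_r/s}$.

*Rounding to nets.* Define the *defect* of a net of a cell $I$ as the maximum of $F_{I,d'}(c^+)-F_{I,d'}(c^-)$ over consecutive net cells $c^-<c^+$ that are not adjacent. It is 0 if there is no such pair. Let $\Delta_k$ be the largest defect among the nets of $L_k$ after round $k$. Then $\Delta_0=0$.

Passing from the net of $L$ to $U_{I,d'}$, for $I\subseteq L$, does not increase the defect. The gaps stay the same, subdivision decreases $\psi_{c^+}-\psi_{c^-}$ pointwise, and the weights decrease by (1).

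A cell $c$ in a gap satisfies $\psi_{c^-}\le\psi_c\le\psi_{c^+}$, and $\varphi_I\le2\tau_I$. So rounding changes the sum over owners of an elementary term of round $k$ by at most $(D-1)\Delta_{k-1}$. The total rounding error in direction $d$ is at most $D\sum_kK_k\Delta_{k-1}$.

For $1\le k<r$, let $\xi_k$ be the largest error among the estimates of $F_{L_k,d'}(c)$. It is a maximum over at most $D4^{K_k}$ estimates. Hoeffding's inequality, Lemma 5 with $|J|=1$, and (8) give
$$\|\xi_k\|_2\le CK_k^{7/2}\,s\,\big\||L_k|^{-1}\big\|_2\le Cv/K_k^2.$$

Two consecutive kept cells either were already consecutive, or have values of $F$ that differ by at most $\zeta+2\xi_k$. Since $0\le F\le b(L_k)$,
$$\Delta_k\le\max\big\{\Delta_{k-1},\ 2^{1-K_{k+1}}b(L_k)+4\xi_k\big\}.$$
By (2), $2^{K_{k+1}}\ge K_k^p$. Together with (8) and the geometric decay of the $\lambda_j$, this gives
$$\|\Delta_k\|_2\le Cv\sum_{j\le k}K_j^{-2}\le Cv/K_k^2.$$
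The total rounding error therefore has norm at most $Cv\sum_{k=2}^rK_k/K_{k-1}^2\le Cv$.

Adding the three contributions over the $D$ directions and the $2^D$ orthants gives
$$\mathrm{Err}(X,R)\le Cv^2\theta_r/s\le C\lambda_r^{D-1/2}\,\mathrm{OPT}(X).\qquad∎$$
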